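\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Js}{J^{(N)}_{\rm soc}}
\newcommand{\Vt}{V^{\rm team}}
\newcommand{\Vo}{V^{\rm open}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The Closed-Loop Value of Leader-Follower Mean Field LQG Games When the Leader Observes Only Its Own State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
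\maketitle

\begin{abstract}
This paper determines the closed-loop Stackelberg value of a leader-follower mean field linear-quadratic-Gaussian game with multiplicative noise and cooperating followers, in which the leader observes only the past of its own state. The state weights are positive semidefinite and the control weights are positive definite. We assume that the leader's control affects the followers' cost, and that the leader's noise satisfies a nondegeneracy condition, which holds whenever its control enters its diffusion. Over Lipschitz strategies independent of the population size $N$, the limiting value then equals that of an open-loop game in which the followers keep only the inputs that leave no trace in the leader's dynamics. This value is a limit of values given by Riccati equations, which are solvable on every horizon. It can lie strictly between the team value and the open-loop value. For measurable strategies depending on $N$, we give conditions under which the limit is the same, and other conditions under which the multiplicative noise exposes the remaining inputs and the limit is the team value. An explicit example shows that the leader's optimization and the mean field limit need not commute.
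\end{abstract}

\noindent\textbf{Key words.} Stackelberg game, closed-loop information, mean field team, multiplicative noise, controlled invariant subspace

\noindent\textbf{MSC codes.} 49N80, 91A16, 91A65, 93B27, 93E20

\section{Introduction}

\subsection{Background and Motivation}

Mean field (MF) theory approximates a large population by a limit model in which agents interact through an aggregate \cite{HCM12,LL07}. In a leader-follower, or Stackelberg, MF game, one player commits to a strategy and the population responds. Linear-quadratic-Gaussian (LQG) models of this kind were studied in \cite{MB18} for competing followers and in \cite{HWX20} for cooperating followers. The two-player stochastic theory was developed in \cite{Y02}.

Wang, Zhang and Zhang \cite{WZZ25} considered cooperating followers with multiplicative noise. In their model the followers' state average enters the drift and the diffusion of every player, the leader included. They derived open-loop and feedback solutions by the direct approach, which starts from the game with $N$ followers. They set the closed-loop information pattern aside, because standard control theory does not apply to it \cite{BO99}, and they noted that the relation among the solution concepts is not understood.

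Their coupling raises a specific closed-loop question. The leader's state depends on the population, and cooperating followers take this influence into account. A leader who sees nothing but its own state can therefore try to discipline them. It does not see their states, their controls or the noise. It cannot pay or fine them, and any punishment is costly to itself. How much can such a leader achieve?

In deterministic games, a leader who remembers the whole state can often enforce its team optimum, that is, the least cost it could obtain by choosing all controls \cite{BO80,BS79}. The closest predecessors of our formula are \cite{B82,ZB82}. These works treat deterministic games with partial information, and the principle that the follower keeps whatever the leader cannot detect is due to them. Their schemes react to a deviation that is observed without error. Incentive design with many followers whose actions are observed is studied in \cite{SBB22}.

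For stochastic differential games, \cite{BCS15} gives a maximum principle for memoryless strategies, and \cite{LMW26} constructs time-consistent linear memoryless equilibria. Strategies with full memory are treated in \cite{HHHP24}, where the leader observes the entire state and its problem is reduced to stochastic target problems and Hamilton--Jacobi--Bellman equations. A leader guarding against the worst approximate response is studied in \cite{LZZ26}. To our knowledge, the closed-loop value has not been determined when the followers act through a hidden state and the leader's observation is noisy.

\subsection{Contribution and Novelty}

We work with the model of \cite{WZZ25} under the sign conditions used there for the feedback solution: semidefinite state weights and definite control weights. The main results are the following.

\begin{itemize}
\item \emph{The closed-loop value} (Theorem \ref{thm:main}). Let the leader use Lipschitz functionals of its own past, chosen independently of $N$. Suppose that its control affects the followers' cost and that the noise condition (A2) holds, for instance because its control enters its diffusion. Then the limiting value is that of an open-loop game in which the leader takes over every input of the followers that leaves a trace in its dynamics, however weak the coupling. The optimistic and pessimistic values agree, and no randomization is needed. If the leader's control does not affect the followers' cost, the value is the open-loop value.

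\item \emph{Computation and comparison} (Theorem \ref{thm:ric} and Corollary \ref{cor}). The value of the reduced game is a limit of values given by Riccati equations, which we prove solvable on every horizon. It lies between the team and open-loop values, and rank conditions give equality at either end. Both inequalities can be strict.

\item \emph{The direct approach can give a different value} (Theorems \ref{thm:same} and \ref{thm:leak}). For measurable strategies depending on $N$, under the same assumptions, the values converge to the same limit if the undetectable inputs do not change the followers' diffusion coefficients. Under explicit algebraic conditions on the multiplicative noise, they converge to the team value instead. In the example of Section 5 the two limits are $1/\cosh^2T$ and $0$.
\end{itemize}

The proof of the first result has two parts. Since the followers reach the leader only through their state, they cannot imitate its noise. A minimax argument turns this fact into a bounded fine that would enforce the desired plan. The fine is then replaced by a task: with small probability, determined by the leader's own noise, the followers must drive the leader's state far away in a short time. The task costs them the amount of the fine on average and costs the leader almost nothing.

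Several ingredients have known ancestors. Duality between fines and undetectable deviations is used in contract theory \cite{R12}. Rare large sanctions appear in \cite{Be68,M99}, and wasteful tasks as incentives in \cite{NZ82}. Quadratic variation is used as an observation in \cite{CKX09,CPT18}.

\subsection{Organization and Notation}

Section 2 states the problem. Section 3 treats strategies independent of $N$, and Section 4 treats strategies depending on $N$. Section 5 gives an example and Section 6 concludes. The two longer proofs are in the appendices.

We write $|z|_Q^2=z^TQz$ and $a^+=\max(a,0)$, and $[X;Y]$ stacks $X$ above $Y$. The space of progressively measurable processes with $\|v\|^2=\E\int_0^T|v|^2dt<\infty$ is $L^2_\F$. For a random variable, $\|\xi\|_2^2=\E|\xi|^2$. Positive constants $c$ may change from line to line. Standard facts on stochastic linear-quadratic (LQ) control are taken from \cite[Chapter 6]{YZ99}.

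\section{Problem Formulation}

The states $x_0\in\R^{n_0}$ of the leader and $x_i\in\R^n$ of the followers satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx_0&=(A_0x_0+G_0x^{(N)}+B_0u_0)dt+(C_0x_0+\bar G_0x^{(N)}+D_0u_0)dW_0+\Sigma\, d\tilde W,\\
dx_i&=(Ax_i+Bu_i+Gx^{(N)}+Fx_0)dt+(Cx_i+Du_i+\bar Gx^{(N)}+\bar Fx_0)dW_i,
\end{aligned}\right.
\end{equation}
with $x_i(0)=\xi_i$ for $0\le i\le N$. Here $u_0\in\R^{m_0}$, $u_i\in\R^m$, and the superscript $(N)$ denotes the average over $1\le i\le N$. The coefficients are constant. The $W_i$ are scalar Brownian motions and $\tilde W$ is a vector Brownian motion. The case $\Sigma=0$ is the model of \cite{WZZ25}. The costs are
\begin{align*}
J_0&=\E\Big[\int_0^T\big(|x_0-\Gamma_0x^{(N)}|^2_{Q_0}+|u_0|^2_{R_0}\big)dt+|x_0(T)-\hat\Gamma_0x^{(N)}(T)|^2_{H_0}\Big],\\
J_i&=\E\Big[\int_0^T\big(|x_i-\Gamma x^{(N)}-\Gamma_1x_0|^2_{Q}+|u_i|^2_{R}\big)dt+|x_i(T)-\hat\Gamma x^{(N)}(T)-\hat\Gamma_1x_0(T)|^2_{H}\Big].
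\end{align*}
The followers jointly minimize $\Js=\frac1N\sum_{i=1}^NJ_i$. We assume throughout:

\medskip
\textbf{(A1)} All the $\xi_i$, $W_i$ $(i\ge0)$ and $\tilde W$ are independent, $\sup_{i\ge0}\E|\xi_i|^2<\infty$, and $\E\xi_i=\bar\xi$ for $i\geq1$. Moreover $Q,H,Q_0,H_0\ge0$ and $R,R_0>0$.
\medskip

Let $\rho$ be the least eigenvalue of $R$. Let $\F_t$ be the augmented filtration generated by all initial states and Brownian motions, and $\F^0_t$ the one generated by $\xi_0,W_0,\tilde W$. The followers may use any $u=(u_1,\dots,u_N)\in L^2_\F$, so nothing is concealed from them.

The leader commits to $u_0(t)=\gamma(t,x_0)$, where $\gamma$ is a Borel map on $[0,T]\times C([0,T];\R^{n_0})$ that depends only on the path up to time $t$. We use two classes of such strategies.
\begin{itemize}
\item $\mathcal G$ consists of those for which $\gamma(\cdot,0)$ is bounded and $|\gamma(t,x)-\gamma(t,x')|\le c\max_{s\le t}|x(s)-x'(s)|$ for some $c$.
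\item $\mathcal G_N\supset\mathcal G$ consists of those for which, for every $u$, system \eqref{sys} has a unique adapted solution with $u_0\in L^2_\F$.
\end{itemize}
Let $\BR_N(\gamma,\eta)$ be the set of $u$ with $\Js(\gamma,u)\le\inf\Js(\gamma,\cdot)+\eta$.

\begin{definition}
The pessimistic and optimistic \emph{MF closed-loop values} are
\[
V^+=\inf_{\gamma\in\mathcal G}\lim_{\eta\downarrow0}\limsup_{N\to\infty}\sup_{u\in\BR_N(\gamma,\eta)}J_0(\gamma,u),\qquad
V^-=\inf_{\gamma\in\mathcal G}\lim_{\eta\downarrow0}\liminf_{N\to\infty}\inf_{u\in\BR_N(\gamma,\eta)}J_0(\gamma,u).
\]
The \emph{finite-population closed-loop values} are
\[
V_N^+=\inf_{\gamma\in\mathcal G_N}\lim_{\eta\downarrow0}\sup_{u\in\BR_N(\gamma,\eta)}J_0(\gamma,u),\qquad
V_N^-=\inf_{\gamma\in\mathcal G_N}\lim_{\eta\downarrow0}\inf_{u\in\BR_N(\gamma,\eta)}J_0(\gamma,u).
\]
\end{definition}

Clearly $V^-\le V^+$, $V_N^-\le V_N^+$ and $\limsup_NV_N^+\le V^+$. Our condition on the leader's noise is the following.

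\medskip
\textbf{(A2)} Either $D_0\ne0$, or $\Sigma\neq0$ and $\ker G_0\subset\ker\bar G_0$.

\begin{remark}\label{rem:aug}
Adding coordinates to $x_0$ covers other situations. A coordinate $dy=\Lambda x^{(N)}dt+\Sigma'd\tilde W$ with zero weights is an exact or noisy sensor of the population. Coordinates frozen at zero allow any positive semidefinite forms in $(x_0,x^{(N)})$ as the leader's state costs.
\end{remark}

\section{Closed-Loop Solutions in the MF Limit}

\subsection{The Social Control Problem of the Followers}

Let $P\ge0$ solve the standard Riccati equation
\[
\dot P+A^TP+PA+C^TPC+Q-\Psi^T\Upsilon^{-1}\Psi=0,\qquad P(T)=H,
\]
where $\Upsilon=R+D^TPD$ and $\Psi=B^TP+D^TPC$. Put $\hat A=A+G$. The limit state $z=(x_0,\bar x)$ is driven by $u_0$ and the followers' mean control $v\in L^2_\F$:
\begin{equation}\label{lim}
\left\{\begin{aligned}
dx_0&=(A_0x_0+G_0\bar x+B_0u_0)dt+(C_0x_0+\bar G_0\bar x+D_0u_0)dW_0+\Sigma\,d\tilde W,&x_0(0)&=\xi_0,\\
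d\bar x&=(\hat A\bar x+Fx_0+Bv)dt,&\bar x(0)&=\bar\xi.
\end{aligned}\right.
\end{equation}
Define
\begin{align*}
\ell_t(z,v)&=|(I-\Gamma)\bar x-\Gamma_1x_0|_Q^2+|v|_R^2+|(C+\bar G)\bar x+Dv+\bar Fx_0|^2_{P(t)},\\
h(z)&=|(I-\hat\Gamma)\bar x-\hat\Gamma_1x_0|^2_H,\qquad
J(u_0,v)=\E\Big[\int_0^T\ell_t(z,v)dt+h(z(T))\Big].
\end{align*}
We write $\ell_t(\cdot\,;\cdot)$, $h(\cdot\,;\cdot)$ and $\mathcal J(\cdot\,;\cdot)$ for the associated symmetric bilinear forms, the last acting on pairs of processes $(z,v)$. Note that $J\ge\rho\|v\|^2$. Let $\bar J_0(u_0,v)$ be $J_0$ with $\bar x$ in place of $x^{(N)}$.

\medskip
\textbf{(P1)}: given $\gamma\in\mathcal G$, minimize $J(\gamma,v)$ over $v\in L_\F^2$, where $u_0(t)=\gamma(t,x_0)$ in \eqref{lim}.
\medskip

Let $\BR(\gamma,\eta)$ be the set of $\eta$-optimal controls of (P1).

\begin{lemma}\label{lem:N}
Assume (A1) and let $\gamma\in\mathcal G$. There is $c_\gamma$ such that, for all $N$, $\eta\le1$ and $u\in\BR_N(\gamma,\eta)$,
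\[
u^{(N)}\in\BR(\gamma,\eta+c_\gamma N^{-1/2}),\qquad |J_0(\gamma,u)-\bar J_0(\gamma,u^{(N)})|\le c_\gamma N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Consider controls for which $\frac1N\sum_i\|u_i\|^2$ is bounded independently of $N$. Comparison with $u=0$ shows that this covers $\BR_N(\gamma,1)$. Let $\sigma_i$ be the diffusion coefficient of $x_i$. By Gronwall's inequality, $\frac1N\sum_i\|\sigma_i\|^2$ is bounded. The pair $z^N=(x_0,x^{(N)})$ solves \eqref{lim} with $v=u^{(N)}$, up to the forcing term $x^{(N)}(0)-\bar\xi+\frac1N\sum_i\int\sigma_idW_i$. Since $\gamma$ is Lipschitz, $\E\max_t|z^N-z|^2=O(1/N)$. This gives the estimate for $J_0$.

Put $\tilde x_i=x_i-x^{(N)}$ and $\tilde u_i=u_i-u^{(N)}$. The martingale part of $\tilde x_i$ is $\sum_j(\delta_{ij}-\frac1N)\int\sigma_jdW_j$, and $\sigma_i=C\tilde x_i+D\tilde u_i+\sigma^{(N)}$. It\^o's formula for $\frac1N\sum_i|\tilde x_i|_P^2$ yields
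\[
\Js=\alpha_N+\E\Big[\int_0^T\!\ell_t(z^N,u^{(N)})dt+h(z^N(T))\Big]+\frac1N\sum_{i}\E\int_0^T\!\Big(|\tilde u_i+\Upsilon^{-1}\Psi\tilde x_i|^2_\Upsilon-\frac{|\sigma_i|_P^2}N\Big)dt,
\]
where $\alpha_N=\frac1N\sum_i\E|\tilde x_i(0)|^2_{P(0)}$. Hence $\Js(\gamma,u)\ge\alpha_N+J(\gamma,u^{(N)})-O(N^{-1/2})$.

Conversely, let $J(\gamma,v)\le J(\gamma,0)$. The controls $u_i=v-\Upsilon^{-1}\Psi\tilde x_i$ have average $v$ and bounded mean energy, so they cost $\alpha_N+J(\gamma,v)+O(N^{-1/2})$. The two estimates give the first assertion.
\end{proof}

Take $u_0=0$ and $\Sigma=0$, and start \eqref{lim} from $z$ at time $t$. The followers then face a standard LQ problem. Its optimal cost is $|z|^2_{\Pi(t)}$ with $\Pi\geq0$, and its optimal control is a feedback $v=\Theta(t)z$. The function $\Pi$ is analytic, since $(P,\Pi)$ solves an analytic differential equation. Let $K$ be the upper left $n_0\times n_0$ block of $\Pi$. The next assumption says that the leader's control affects the followers' cost.

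\medskip
\textbf{(A3)} For some $t\in[0,T]$, $K(t)B_0\ne0$ or $K(t)D_0\ne0$.
\medskip

Since $K(T)=\hat\Gamma_1^TH\hat\Gamma_1$, it suffices that $H\hat\Gamma_1B_0\neq0$ or $H\hat\Gamma_1D_0\ne0$.

\subsection{Optimization for the Leader}

Put $L_0=[G_0;\bar G_0]$. Let $L$ be any matrix with $\ker L\subset\ker L_0$; choices other than $L_0$ are needed only in Section 4. For $\nu\in L^2_\F$ set
\[
\Phi\nu(t)=\int_0^te^{\hat A(t-s)}B\nu(s)ds,\qquad \nu^\sharp=\big((0,\Phi\nu),\nu\big).
\]
We call $\nu$ \emph{hidden} if $L\Phi\nu=0$. Adding a hidden input to $v$ changes $(z,v)$ by $\nu^\sharp$. It leaves $x_0$ unchanged, and hence also the control produced by any strategy in $\mathcal G$.

Hidden inputs are described by geometric control theory \cite{TSH01}. Let $\mathcal V$ be the limit of the decreasing sequence of subspaces
\[
\mathcal V_0=\ker L,\qquad \mathcal V_{j+1}=\{x\in\mathcal V_j:\hat Ax\in\mathcal V_j+\operatorname{Im}B\}.
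\]
Then $\hat A\mathcal V\subset\mathcal V+\operatorname{Im}B$, so there is $\Theta_*$ with $(\hat A+B\Theta_*)\mathcal V\subset\mathcal V$. Let the columns of $E$ be a basis of $\mathcal N=\{v\in\R^m:Bv\in\mathcal V\}$, and put
\[
r(L)=m-\dim\mathcal N.
\]
It is classical, though not used below, that $r(L)$ is the normal rank of $L(sI-\hat A)^{-1}B$.

\begin{lemma}\label{lem:hid}
An input $\nu$ is hidden if and only if, for some $\beta\in L^2_\F$,
\begin{equation}\label{psi}
\nu=\Theta_*\psi+E\beta,\qquad\dot\psi=(\hat A+B\Theta_*)\psi+BE\beta,\qquad\psi(0)=0.
\end{equation}
In that case $\psi=\Phi\nu$.
\end{lemma}

\begin{proof}
If \eqref{psi} holds, then $\psi=\Phi\nu$ stays in $\mathcal V\subset\ker L$. Conversely, if $\psi=\Phi\nu$ stays in $\mathcal V_j$, then so does $\dot\psi$ almost everywhere, and by continuity $\psi$ stays in $\mathcal V_{j+1}$. For hidden $\nu$ we thus have $\psi\in\mathcal V$ and $B(\nu-\Theta_*\psi)=\dot\psi-(\hat A+B\Theta_*)\psi\in\mathcal V$.
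\end{proof}

We call a pair of processes $(u_0,v)$ \emph{compatible} if no hidden input lowers $J(u_0,v)$. Equivalently,
\begin{equation}\label{comp}
\mathcal J\big((z,v);\nu^\sharp\big)=0\quad\text{for every hidden }\nu.
\end{equation}
The hidden inputs form a closed subspace. So for any pair there is a unique hidden $\nu$ that makes $(u_0,v+\nu)$ compatible, and it satisfies
\begin{equation}\label{gain}
J(u_0,v)-J(u_0,v+\nu)=\mathcal J(\nu^\sharp;\nu^\sharp)\ge\rho\|\nu\|^2.
\end{equation}

\textbf{(P2)}: minimize $\bar J_0(u_0,v)$ over compatible pairs. Its infimum is denoted by $V(L)$.
\medskip

Problem (P2) is an open-loop game in which the followers control only the hidden inputs. It is singular, because $\bar J_0$ does not penalize $v$, so we add $\varepsilon\|v\|^2$ to the cost.

Let $X=(x_0,\bar x,\psi)$ and $U=(u_0,v,\beta)$. Equations \eqref{lim} and \eqref{psi} read
\begin{equation}\label{big}
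dX=(\mathcal AX+\mathcal BU)dt+(\mathcal CX+\mathcal DU)dW_0+[\Sigma;0;0]\,d\tilde W,\qquad X(0)=(\xi_0,\bar\xi,0),
\end{equation}
where $\mathcal B=\diag(B_0,B,BE)$, $\mathcal D=\diag(D_0,0,0)$ and
\[
\mathcal A=\begin{bmatrix}A_0&G_0&0\\F&\hat A&0\\0&0&\hat A+B\Theta_*\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}C_0&\bar G_0&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
Define $\mathcal S$ and the symmetric matrices $\mathcal Q,\mathcal R_\varepsilon,\mathcal H$ by the identities
\begin{align*}
|X|^2_{\mathcal Q}+2U^T\mathcal SX+|U|^2_{\mathcal R_\varepsilon}&=|x_0-\Gamma_0\bar x|^2_{Q_0}+|u_0|^2_{R_0}+\varepsilon|v|^2+2\ell_t\big((z,v);((0,\psi),\Theta_*\psi+E\beta)\big),\\
|X|^2_{\mathcal H}&=|x_0-\hat\Gamma_0\bar x|^2_{H_0}+2h\big(z;(0,\psi)\big).
\end{align*}
Consider the symmetric, indefinite Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot{\mathcal P}+\mathcal P\mathcal A+\mathcal A^T\mathcal P+\mathcal C^T\mathcal P\mathcal C+\mathcal Q-\mathcal K^T\Upsilon_\varepsilon\mathcal K=0,\qquad\mathcal P(T)=\mathcal H,\\
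&\Upsilon_\varepsilon=\mathcal R_\varepsilon+\mathcal D^T\mathcal P\mathcal D,\qquad
\mathcal K=-\Upsilon_\varepsilon^{-1}(\mathcal B^T\mathcal P+\mathcal D^T\mathcal P\mathcal C+\mathcal S).
\end{aligned}\right.
\end{equation}
Let $\mathcal P_{00}$ be the upper left $n_0\times n_0$ block of $\mathcal P$.

\begin{theorem}\label{thm:ric}
Assume (A1). For every $\varepsilon>0$, equation \eqref{ric} has a solution on $[0,T]$. The feedback $U=\mathcal KX$ produces an $\F^0$-adapted compatible pair that minimizes $\bar J_0+\varepsilon\|v\|^2$ over compatible pairs. The minimum is
\[
V_\varepsilon=\E|X(0)|^2_{\mathcal P(0)}+\int_0^T\tr(\Sigma^T\mathcal P_{00}\Sigma)dt,
\]
and $V_\varepsilon\downarrow V(L)$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
We have
\[
\Upsilon_\varepsilon=\diag\left(R_0+D_0^T\mathcal P_{00}D_0,\ \begin{bmatrix}\varepsilon I&\Upsilon E\\E^T\Upsilon&0\end{bmatrix}\right).
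\]
The second block is invertible because $\Upsilon E$ is injective. Since $\mathcal P_{00}(T)=H_0\ge0$, there is a maximal interval ending at $T$ on which a solution exists and the first block is positive definite.

Take $t$ in this interval and $\Sigma=0$, and start \eqref{big} at time $t$ from an arbitrary vector $X_t=(z_t,\psi_t)$. Hidden inputs and compatibility now refer to $[t,T]$. Let $\mathcal L(U)$ be the cost on $[t,T]$ with weights $\mathcal Q,\mathcal S,\mathcal R_\varepsilon,\mathcal H$. By It\^o's formula,
\[
\mathcal L(U)=|X_t|^2_{\mathcal P(t)}+\E\int_t^T|U-\mathcal KX|^2_{\Upsilon_\varepsilon}ds.
\]
Let $U^*=(u_0^*,v^*,\beta^*)$ be generated by the feedback. The process $U-\mathcal KX$ is a bounded linear function of $U-U^*$, so $U^*$ is a stationary point of $\mathcal L$. Moreover,
\[
\mathcal L(u_0,v,\beta)=\mathcal L(u_0,v,0)+2\mathcal J\big((z,v);\nu^\sharp\big),
\]
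where $\nu$ is the hidden input generated by $\beta$. Stationarity in $\beta$ thus says that $(u_0^*,v^*)$ is compatible. The functional $\mathcal L(\cdot,\cdot,\beta^*)$ is convex, so it is minimized at $(u_0^*,v^*)$. Therefore
\begin{equation}\label{var}
|X_t|^2_{\mathcal P(t)}=\mathcal L(u_0^*,v^*,0)=\min\{\mathcal L(u_0,v,0):(u_0,v)\text{ compatible}\}.
\end{equation}

Now $\mathcal L(u_0,v,0)$ differs from $\bar J_0+\varepsilon\|v\|^2$ by at most $c|\psi_t|(|z_t|+\|u_0\|+\|v\|)$. Since $R_0>0$, it is at least $-c_\varepsilon|X_t|^2$. It is nonnegative when $\psi_t=0$, so $\mathcal P_{00}\ge0$. Applying \eqref{gain} to the pair $(0,0)$ gives a compatible pair $(0,\nu)$ with $\|\nu\|\le c|z_t|$. Hence \eqref{var} is at most $c_\varepsilon|X_t|^2$. These constants do not depend on $t$. Thus $\mathcal P$ and $\Upsilon_\varepsilon^{-1}$ stay bounded, and the solution extends to $[0,T]$.

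The same argument with $t=0$, the actual $X(0)$ and the actual $\Sigma$ gives the stated minimum. Finally, the infima over $\varepsilon$ and over compatible pairs commute.
\end{proof}

The main step is to show that a leader who sees only $x_0$ can enforce these plans.

\begin{proposition}\label{prop:up}
Assume (A1)--(A3). For every $\varepsilon_0>0$ there are $\gamma\in\mathcal G$ and $\eta_0>0$ such that
\[
\bar J_0(\gamma,v)\le V(L_0)+\varepsilon_0\quad\text{for all }v\in\BR(\gamma,\eta_0).
\]
If $\ker G_0\subset\ker\bar G_0$, then $\gamma$ can be chosen continuous in $t$ outside a fixed finite set.
\end{proposition}

\noindent\emph{Proof.} See Appendix A. \hfill$\Box$
\medskip

The \emph{team value} $\Vt$ is the infimum of $\bar J_0$ over all pairs. The \emph{open-loop value} $\Vo$ is the infimum of $\bar J_0(u_0,v)$ over $\F^0$-adapted $u_0$, where $v$ minimizes $J(u_0,\cdot)$. The latter is the leader's limiting open-loop problem in \cite{WZZ25}.

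\begin{theorem}\label{thm:main}
Assume (A1).
\begin{enumerate}
\item[(i)] If (A2) and (A3) hold, then $V^-=V^+=V(L_0)$.
\item[(ii)] If (A3) fails, then $V^-=V^+=\Vo$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:N}, it suffices to work with (P1).

(i) Proposition \ref{prop:up} gives $V^+\le V(L_0)$. Let $\gamma\in\mathcal G$ and $v\in\BR(\gamma,\eta)$, and let $u_0$ be the resulting control. Hidden inputs do not change $u_0$, so the input $\nu$ in \eqref{gain} satisfies $\rho\|\nu\|^2\le\eta$. Since $\bar J_0^{1/2}$ is a seminorm of $(z,u_0)$,
\begin{equation}\label{low}
\bar J_0(u_0,v)^{1/2}\ge V(L_0)^{1/2}-c\sqrt\eta .
\end{equation}
Hence $V^-\ge V(L_0)$.

(ii) Since $\Pi\ge0$, failure of (A3) gives $\Pi[B_0;0]=\Pi[D_0;0]=0$. All terms containing $u_0$ then vanish from It\^o's formula for $|z|^2_\Pi$, and
\[
J(u_0,v)=\text{const}+\E\int_0^T|v-\Theta z|^2_\Upsilon dt.
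\]
So $v=\Theta z$ is the optimal response to every open-loop control and every $\gamma\in\mathcal G$. Each $v\in\BR(\gamma,\eta)$ satisfies $\rho\|v-\Theta z\|^2\le\eta$.

With $v=\Theta z$ in \eqref{lim}, the leader has a standard LQ problem. Its optimal control in $L^2_\F$ is an $\F^0$-adapted feedback $\Theta_0z$, and its value is $\Vo$. This gives $V^-\ge\Vo$.

For the upper bound take $\gamma=\Theta_0\hat z$, where $\hat z=(x_0,\hat x)$ and $\dot{\hat x}=\hat A\hat x+Fx_0+B\Theta\hat z$ with $\hat x(0)=\bar\xi$. The process $(z,\hat x)$ solves a linear system forced by $v-\Theta z$. Without forcing, $\hat x=\bar x$ and the leader pays $\Vo$. Hence $V^+\le\Vo$.
\end{proof}

\begin{corollary}\label{cor}
Under (A1), $\Vt\le V(L)\le\Vo$. If $r(L)=\rank B$, then $V(L)=\Vt$. If $r(L)=0$, then $V(L)=\Vo$.
\end{corollary}

\begin{proof}
A control and its optimal open-loop response form a compatible pair, which gives the inequalities. If $r(L)=\rank B$, then $\mathcal N=\ker B$, so hidden inputs do not move $z$. Any pair can then be made compatible without changing $\bar J_0$. If $r(L)=0$, all inputs are hidden and compatibility means optimal response. The pairs of Theorem \ref{thm:ric} are $\F^0$-adapted, so $V(L)\geq\Vo$.
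\end{proof}

\begin{remark}
The constraint in (P2) involves $L_0$ only through its kernel. Suppose that the followers' states are scalar, $B\ne0$, and (A1)--(A3) hold. Then the value is $\Vo$ if $L_0=0$, and it is $\Vt$ for every nonzero $L_0$, however small.
\end{remark}

\section{Closed-Loop Solutions for Finite Populations}

We now optimize at fixed $N$ and then let $N\to\infty$, as in the direct approach. We first give conditions under which the answer is unchanged.

\begin{theorem}\label{thm:same}
Under (A1), $V_N^-\ge\Vt$ for every $N$. Under (A1)--(A3), both $V_N^-$ and $V_N^+$ converge to $V(L_0)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $r(L_0)=\rank B$;
\item[(b)] $(C+\bar G)\Phi\nu+D\nu=0$ for every input $\nu$ that is hidden for $L_0$.
\end{enumerate}
\end{theorem}

Case (b) holds, for example, if $D=0$ and $\bar G=-C$.

\begin{proof}
Fix $\gamma\in\mathcal G_N$ and $u$. Let $(z,\bar u_0,v)$ be the conditional expectation of $((x_0,x^{(N)}),u_0,u^{(N)})$ given $\F_T^0$. By independence, these processes are $\F^0$-adapted and solve \eqref{lim}. Jensen's inequality gives $J_0(\gamma,u)\ge\bar J_0(\bar u_0,v)\ge\Vt$. Under (A1)--(A3) we also have $\limsup_NV_N^+\le V^+=V(L_0)$. Case (a) now follows from Corollary \ref{cor}.

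In case (b), let $u\in\BR_N(\gamma,\eta)$, and let $\nu$ be the input in \eqref{gain} for the pair $(\bar u_0,v)$. It is $\F^0$-adapted, by Jensen's inequality and uniqueness. Add $\nu$ to every $u_i$. By (b), this adds $\Phi\nu$ to every $x_i$ and leaves $x_0$ and $u_0$ unchanged. The social cost changes by
\[
2\mathcal J\big(((x_0,x^{(N)}),u^{(N)});\nu^\sharp\big)+\mathcal J(\nu^\sharp;\nu^\sharp)=J(\bar u_0,v+\nu)-J(\bar u_0,v).
\]
Here we used that, by (b), the term of $\ell_t$ containing $P$ contributes nothing. Hence $\rho\|\nu\|^2\le\eta$, and \eqref{low} holds for $(\bar u_0,v)$. So $V_N^-\ge V(L_0)$.
\end{proof}

When (b) fails, a hidden input changes the noise in $x^{(N)}$. This noise disappears in the limit, but its quadratic variation carries exact information for each $N$. Put
\[
\Lambda_k=[\bar G_0;\ \bar G_0(C+\bar G);\ \dots;\ \bar G_0(C+\bar G)^k],\qquad L_k=[G_0;\Lambda_k].
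\]

\begin{theorem}\label{thm:leak}
Assume (A1), (A3), $\bar G_0\bar FD_0\ne0$, and $\Lambda_{k-1}D=0$ for some $k\ge1$. Then
\[
\limsup_{N\to\infty}V_N^+\le V(L_k).
\]
If also $r(L_k)=\rank B$, then $V_N^-$ and $V_N^+$ converge to $\Vt$. Both conditions on $k$ hold with $k=n$ when $D=0$ and the pair $(\bar G_0,C+\bar G)$ is observable.
\end{theorem}

\noindent\emph{Proof.} See Appendix B. \hfill$\Box$
\medskip

The condition $\bar G_0\bar FD_0\neq0$ requires coupling through the diffusions in both directions: the average enters the leader's noise, and the leader's state enters the followers' noise.

\section{An Example}

Let $x_0$ be scalar, $x_i=(p_i,q_i)$ and $u_i=(u_{i1},u_{i2})$, with
\[
dx_0=(p^{(N)}+u_0)dW_0,\qquad dp_i=u_{i1}dt+(q^{(N)}+x_0)dW_i,\qquad dq_i=u_{i2}dt,
\]
and $x_0(0)=0$, $p_i(0)=q_i(0)=1$. The costs are
\[
J_0=\E\Big[\int_0^Tu_0^2dt+|x^{(N)}(T)|^2\Big],\qquad J_i=\E\Big[\int_0^T(p_i^2+|u_i|^2)dt+p_i(T)^2\Big].
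\]
By Remark \ref{rem:aug}, this is an instance of Section 2. We claim that
\begin{equation}\label{ex}
0=\Vt=\lim_{N\to\infty}V_N^\pm\ <\ V^\pm=\frac1{\cosh^2T}\ <\ \Vo .
\end{equation}

Here $P\equiv\diag(1,0)$, so
\[
J=\E\Big[\int_0^T\big(\bar p^2+|v|^2+(\bar q+x_0)^2\big)dt+\bar p(T)^2\Big].
\]
Assumption (A2) holds. So does (A3), since a start from $x_0\neq0$, $\bar x=0$ at a time $t<T$ has positive cost. Taking $u_0=0$ and steering $\bar x$ to zero gives $\Vt=0$. Theorem \ref{thm:leak} applies with $k=1$, because $\bar G_0\bar FD_0\ne0$, $D=0$ and $\ker\Lambda_1=\{0\}$. Thus $V_N^\pm\to0$.

The inputs hidden for $L_0$ are those with $\nu_1=0$. Since $\E x_0=0$, condition \eqref{comp} with deterministic $\nu$ shows that $y=\E\bar q$ satisfies $\ddot y=y$, $y(0)=1$, $\dot y(T)=0$. Hence $y(T)=1/\cosh T$, and every compatible pair satisfies
\begin{equation}\label{ex2}
\bar J_0\ge\cosh^{-2}T+\|u_0\|^2+\E\bar p(T)^2.
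\end{equation}
Take $u_0=0$ and $v_1=-\tau^{-1}1_{[0,\tau]}$, with the compatible choice $v_2=-\tanh(T-t)(\bar q+x_0)$. As $\tau\downarrow0$, $x_0\to0$ and $\bar J_0\to\cosh^{-2}T$. By Theorem \ref{thm:main}, $V^\pm=\cosh^{-2}T$.

Finally, consider the optimal open-loop response to $u_0=0$. After $v_2$ is optimized, $v_1$ minimizes
\[
\E\Big[\int_0^T\big(v_1^2+(1+\tanh(T-t))\bar p^2\big)dt+\bar p(T)^2\Big].
\]
It is a bounded linear feedback of $\bar p$, so $\bar p(T)>0$. The response depends continuously on $u_0$. Hence the sum of the last two terms in \eqref{ex2} is bounded away from zero over all open-loop controls. This proves \eqref{ex}.

\section{Concluding Remarks}

Under (A1)--(A3), the MF closed-loop problem reduces to an open-loop problem with fewer inputs for the followers. Multiplicative noise can give the leader of a finite population strictly more power, and the difference need not vanish as $N\to\infty$.

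The construction uses four features of the model: the leader can commit, controls are unbounded, the followers cannot leave the game, and their controls do not enter $J_0$. Our strategies are only approximately optimal, one of their ingredients comes from a minimax theorem, and no rate in $N$ is claimed. We have not treated indefinite weights. The limit of $V_N^\pm$ remains open outside the cases of Theorems \ref{thm:same} and \ref{thm:leak}.

\appendix

\section{Proof of Proposition \ref{prop:up}}

Throughout this appendix, $L=L_0$. Fix $\varepsilon>0$ and split the gain of Theorem \ref{thm:ric} as $\mathcal K=[\mathcal K_0;\mathcal K_1;\mathcal K_2]$. By (A2), there are vectors $a,b$ with
\[
\sigma_*^2=(a^TD_0b)^2+|\Sigma^Ta|^2>0,
\]
and with $D_0b\neq0$ if $D_0\ne0$. Fix a Borel function $\chi:[0,T]\to\{0,1\}$ that takes each value on a set of positive measure in every interval. We shall use the elementary fact that
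\begin{equation}\label{inj}
x\mapsto x\phi^T+\phi x^T\ \text{ is injective for every vector }\phi\ne0.
\end{equation}

From its own path the leader computes $\hat X=(x_0,\hat x,\hat\psi)$ by
\[
\dot{\hat x}=\hat A\hat x+Fx_0+B\mathcal K_1\hat X,\qquad
\dot{\hat\psi}=(\hat A+B\Theta_*)\hat\psi+BE\mathcal K_2\hat X,\qquad\hat x(0)=\bar\xi,\quad\hat\psi(0)=0.
\]
Define $\gamma^\theta=\mathcal K_0\hat X+\theta\chi b\in\mathcal G$. We take $\theta=0$ if $\ker G_0\subset\ker\bar G_0$. Otherwise $D_0b\ne0$, and we take $\theta\in(0,1]$.

Let $X^*=(z^*,\psi^*)$ solve \eqref{big} with $U=\mathcal KX+(\theta\chi b,0,0)$, and put $v^*=\mathcal K_1X^*$. These processes are affine in $\theta$, and for $\theta=0$ they are the plan of Theorem \ref{thm:ric}. Under $(\gamma^\theta,v)$, the error $e=\bar x-\hat x$ satisfies
\begin{equation}\label{err}
\dot e=\hat Ae+B(v-\mathcal K_1\hat X),\qquad e(0)=0.
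\end{equation}
If $v=v^*$, then $\hat X=X^*$ and $e=0$.

Suppose first that $r(L_0)=0$. Every input is then hidden, so with $\theta=0$ we have $J(\gamma^0,v)\ge J(\gamma^0,v^*)+\rho\|v-v^*\|^2$. Thus $\gamma^0$ proves the proposition for small $\varepsilon$. From now on assume $r(L_0)>0$.

We need three lemmas. The first says that a deviation cannot hide in the noise.

\begin{lemma}\label{lem:rigid}
Let $v_j$ be bounded in $L^2_\F$, and let $x_0^j,e_j$ correspond to $(\gamma^\theta,v_j)$. If $x_0^j\to x_0^*$ in law on path space, then $\max_t|L_0e_j(t)|\to0$ in probability.
\end{lemma}

\begin{proof}
By \eqref{err}, $\|\dot e_j\|$ is bounded, so the pairs $(x_0^j,e_j)$ are tight. Let $(x_0,e)$ be any subsequential limit in law. Then $x_0$ has the law of $x_0^*$, and $e$ is absolutely continuous with $e(0)=0$ and $\E\int_0^T|\dot e|^2dt<\infty$. It suffices to prove $L_0e=0$.

The processes
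\[
Z(t)=x_0(t)-x_0(0)-\int_0^t(A_0x_0+G_0\hat x+B_0\gamma^\theta)ds,\qquad\hat\sigma=C_0x_0+\bar G_0\hat x+D_0\mathcal K_0\hat X
\]
are continuous nonanticipative functionals of $x_0$. Before the limit, $\mu=Z-\int_0^\cdot G_0e\,ds$ is a continuous martingale, bounded in $L^2$ uniformly in $j$, with
\begin{equation}\label{qv}
d\langle\mu\rangle/dt=(\hat\sigma+\theta\chi D_0b+\bar G_0e)(\hat\sigma+\theta\chi D_0b+\bar G_0e)^T+\Sigma\Sigma^T.
\end{equation}
Limits in law of continuous local martingales, taken jointly with adapted processes, are local martingales in the filtration of the limit \cite[Section IX.1]{JS03}. Apply this to $\mu$ and $\mu\mu^T-\langle\mu\rangle$. In the limit, $\mu$ is a square integrable martingale in the filtration of $(x_0,e)$, and \eqref{qv} holds.

On the other hand, $x_0$ has the law of $x_0^*$. Hence $Z$ is a martingale in the filtration $\mathcal X_t$ of $x_0$, it satisfies $\|Z(t)-Z(s)\|_2\le c|t-s|^{1/2}$, and $d\langle Z\rangle/dt$ is given by \eqref{qv} with $e=0$.

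\emph{The drift.} The two martingale properties give $\E[\int_s^tG_0e\,d\tau\,|\,\mathcal X_s]=0$. Dividing by $t-s$ and letting $t\downarrow s$, we obtain $\E[G_0e(s)|\mathcal X_s]=0$ for every $s<T$. Thus, for $s<t<T$, $G_0e(t)$ is orthogonal to $Z(t)-Z(s)$. It follows that
\[
\E\Big\langle G_0e(s),\int_s^tG_0e\,d\tau\Big\rangle=\E\big\langle G_0e(s),Z(t)-Z(s)\big\rangle=\E\big\langle G_0(e(s)-e(t)),Z(t)-Z(s)\big\rangle.
\]
The last term has modulus at most $c(t-s)(\E\int_s^t|\dot e|^2d\tau)^{1/2}=o(t-s)$. Hence $\E|G_0e(s)|^2=0$. This finishes the proof if $\ker G_0\subset\ker\bar G_0$.

\emph{The diffusion.} In the remaining case $\phi=\theta D_0b\neq0$. Since $\langle Z\rangle=\langle\mu\rangle$, for almost every $t$,
\[
(\hat\sigma+\chi\phi+\bar G_0e)(\hat\sigma+\chi\phi+\bar G_0e)^T=(\hat\sigma+\chi\phi)(\hat\sigma+\chi\phi)^T.
\]
The processes $\hat\sigma$ and $e$ are continuous. By the choice of $\chi$, the identity holds at every $t$ both with $0$ and with $1$ in place of $\chi$. Subtracting gives $(\bar G_0e)\phi^T+\phi(\bar G_0e)^T=0$. By \eqref{inj}, $\bar G_0e=0$.
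\end{proof}

The second lemma provides a fine that would enforce the plan if fines were available.

\begin{lemma}\label{lem:fine}
For every $\eta\in(0,1]$ there are $\theta\le\eta$ as above and a bounded Lipschitz function $w\ge1$ on path space such that
\begin{equation}\label{fine}
J(\gamma^\theta,v)+\E w(x_0)\ge J^*+\tfrac\rho2\|v-v^*\|^2-\eta\quad\text{for all }v\in L^2_\F,
\end{equation}
where $J^*=J(\gamma^\theta,v^*)+\E w(x_0^*)$.
\end{lemma}

\begin{proof}
Put $\Delta(v)=J(\gamma^\theta,v)-J(\gamma^\theta,v^*)-\frac\rho2\|v-v^*\|^2$. Then $\Delta(v)\ge\frac\rho4\|v\|^2-c$. We first show that, for $v_j$ as in Lemma \ref{lem:rigid},
\begin{equation}\label{lsc}
\liminf_j\Delta(v_j)\ge-c_1\theta^2,
\end{equation}
where $c_1$ depends neither on $\theta$ nor on the sequence.

The difference $\hat X_j-X^*$ starts at zero and solves a linear equation forced by $G_0e_jdt+\bar G_0e_jdW_0$. Stop it when $|L_0e_j|$ reaches a small level. Lemma \ref{lem:rigid} then shows that $\hat X_j-X^*\to0$ uniformly in probability. Hence $x_0^j-x_0^*$ and $L_0(\bar x_j-\bar x^*)$ tend to zero uniformly in probability. Their maxima are bounded in $L^2$, so they also tend to zero weakly in $L^2$, both as processes and at time $T$.

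Take a subsequence realizing the lower limit, along which $v_j-v^*$ converges weakly to some $\nu$. By \eqref{lim}, $\bar x_j-\bar x^*$ converges weakly to $\Phi\nu$. Thus $\nu$ is hidden, and $(z_j-z^*,v_j-v^*)$ converges weakly to $\nu^\sharp$. Expanding $J$ gives
\[
\Delta(v_j)\ge2\mathcal J\big((z^*,v^*);(z_j-z^*,v_j-v^*)\big)+\tfrac\rho2\|v_j-v^*\|^2 .
\]
By \eqref{comp} for $\theta=0$ and affine dependence on $\theta$, $|\mathcal J((z^*,v^*);\nu^\sharp)|\le c\theta\|\nu\|$. So the lower limit is at least $\frac\rho2\|\nu\|^2-2c\theta\|\nu\|$, which proves \eqref{lsc}.

Fix $\theta\le\eta$ with $c_1\theta^2<\eta$. Let $\mathcal M$ be the convex set of finite mixtures of controls. We realize them as controls on $\Omega\times[0,1]$, with the second coordinate known at time zero. Both $\Delta$ and the law of $x_0$ are affine on $\mathcal M$. Condition \eqref{comp} persists on this space by Fubini's theorem, so Lemma \ref{lem:rigid} and \eqref{lsc} hold there with the same proofs.

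Let $\mathrm{Lip}_j$ be the set of functions on path space whose supremum norm and Lipschitz constant are at most $j$. It is convex, and it is compact and metrizable under pointwise convergence. Fan's theorem \cite{F53} allows the maximum over a compact convex set to be exchanged with the infimum over a convex set, for a function affine in each variable and continuous in the first. Therefore
\begin{equation}\label{mm}
\max_{w\in\mathrm{Lip}_j}\inf_{v\in\mathcal M}\big[\Delta(v)+\E w(x_0)-\E w(x_0^*)\big]=\inf_{v\in\mathcal M}\big[\Delta(v)+j\,d_{\rm BL}(x_0,x_0^*)\big],
\end{equation}
where $d_{\rm BL}$ is the bounded Lipschitz distance between laws.

The right side is at most $0$. Choose $v_j$ within $1/j$ of it. By coercivity of $\Delta$, the $v_j$ are bounded and $d_{\rm BL}(x_0^j,x_0^*)\to0$. By \eqref{lsc}, the value \eqref{mm} exceeds $-\eta$ for large $j$. Add a constant to a maximizer to make it at least $1$.
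\end{proof}

The third lemma provides a threat and a task. For small $\delta>0$ put
\[
t_1=T-4\delta,\qquad t_2=T-3\delta,\qquad t_3=T-2\delta,\qquad t_4=T-\delta.
\]
Given $v$, let $\check x_0$ be the leader's state in \eqref{lim} on $[t_2,t_3]$ when $z(t_2)=0$, $u_0=0$ and $\Sigma=0$. For $M\ge1$ define
\[
q_M=\inf_v\E\Big[\int_{t_2}^{t_3}|v|^2_\Upsilon dt+M\Big(\big(1-\max_{[t_2,t_3]}|\check x_0|\big)^+\Big)^2\Big],
\]
where $v$ is adapted to the increments of $W_0$ after $t_2$.

\begin{lemma}\label{lem:task}
(i) There is a deterministic step function $\lambda$ on $[t_4,T]$ such that the followers' optimal cost on $[t_4,T]$ equals $1$ when $z(t_4)=0$, $\Sigma=0$ and $u_0=\lambda$.

(ii) We have $q_M>0$ and $q_M=O(\log M)$ as $M\to\infty$. Consequently, for every integer $p\geq1$ there is $M_0\geq1$ with $q_{2^pM_0}\le(1+\delta)q_{M_0}$.
\end{lemma}

\begin{proof}
(i) By (A3) and analyticity, there are $t\in(t_4,T)$ and a vector $b'$ such that $K(t)B_0b'$ or $K(t)D_0b'$ is nonzero. Take $u_0=b'1_{[t,t+\tau]}$. If the optimal cost is zero, then the optimal $v$ vanishes and $\Pi(t+\tau)z(t+\tau)=0$ almost surely. But for $v=0$, as $\tau\downarrow0$,
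\[
\tau^{-1}\E z(t+\tau)\to[B_0;0]b',\qquad\tau^{-1}\E\big[z(t+\tau)(W_0(t+\tau)-W_0(t))\big]\to[D_0;0]b'.
\]
So the optimal cost is positive for small $\tau$, and we rescale $u_0$.

(ii) Positivity follows from $\E\max|\check x_0|^2\le c\|v\|^2$ and $((1-x)^+)^2+x^2\ge\frac12$.

Since $r(L_0)>0$, there is a constant input $v_0\notin\mathcal N$. Let $y(t)=\int_{t_2}^te^{\hat A(t-s)}Bv_0ds$. Then $L_0y\not\equiv0$ on $[t_2,t_3]$. Otherwise Lemma \ref{lem:hid} on this interval would give $v_0-\Theta_*y(t)\in\mathcal N$, which fails near $t_2$. We claim that, under $v_0$ and for small $\omega>0$,
\begin{equation}\label{ball}
\mathbb P\big(\max|\check x_0|<\omega\big)\le2e^{-c_2/\omega^2}
\end{equation}
with some $c_2>0$. The argument is a simple case of that of Norris \cite{N86}. Stop when $|\check x_0|$ reaches $\omega$. Until then, the drift of $\check x_0$ is $G_0y+O(\omega)$ and its diffusion coefficient is $\sigma=\bar G_0y+O(\omega)$. On the event in \eqref{ball} there are two cases.
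\begin{itemize}
\item If $\bar G_0y\not\equiv0$, It\^o's formula for $|\check x_0|^2$ gives $2\int_{t_2}^{t_3}\langle\check x_0,\sigma\rangle dW_0=-\int_{t_2}^{t_3}|\bar G_0y|^2dt+O(\omega)$.
\item If $\bar G_0y\equiv0$, choose $t$ with $\int_{t_2}^tG_0y\,ds\ne0$. Then $\int_{t_2}^t\sigma\,dW_0=-\int_{t_2}^tG_0y\,ds+O(\omega)$.
\end{itemize}
In either case a stopped scalar martingale with quadratic variation $O(\omega^2)$ exceeds a fixed constant in modulus. The exponential martingale inequality gives \eqref{ball}.

The input $v_0/\omega$ now shows that $q_M\le c\omega^{-2}+2Me^{-c_2/\omega^2}$. Taking $\omega^{-2}=c_2^{-1}\log M$ gives $q_M=O(\log M)$. If the last assertion failed, we would have $q_{2^{pj}}\ge(1+\delta)^jq_1$ for all $j$, which contradicts this bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:up}]
The parameters are chosen in the order
\[
\varepsilon,\quad\eta,\quad(\theta,w),\quad\delta,\quad p,\quad M_0,\quad g,\quad\kappa,\quad M.
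\]
Here $(\theta,w)$ comes from Lemma \ref{lem:fine}, $\delta\le\frac12$, $p\ge1/\eta$, and $M_0$ comes from Lemma \ref{lem:task}. Write $q=q_{M_0}$ and $M_1=2^pM_0$. Choose a Lipschitz $1$-periodic function $g\ge0$ with
\begin{equation}\label{g}
\int_0^1g^2=1,\qquad M_1q^{-1/2}\int_0^1g\le\sqrt\delta.
\end{equation}
A narrow spike has these properties.

\emph{Step 1: the strategy.} Let $0<\kappa<\delta$ and $M\in\{M_0,2M_0,4M_0,\dots,M_1\}$. Define the following functionals of the leader's path:
\begin{align*}
Y_j&=\kappa^{-3/4}a^T\big(x_0(t_j)-x_0(t_j-\kappa)\big)\quad(j=2,4),&
S&=\big(w(x_0(\cdot\wedge t_1))/q\big)^{1/2}g(Y_2),\\
f&=\big(S-\max_{[t_2,t_3]}|x_0|\big)^+,&
\zeta&=\sqrt{2M}\,f\cos(2\pi Y_4).
\end{align*}
Thus $S$ is the size of the task, $f$ is the shortfall and $\zeta$ is the amplitude of the punishment.

The strategy $\gamma_M$ equals $\gamma^\theta$ on $[0,t_1)$. On each of the windows $[t_2-\kappa,t_2)$ and $[t_4-\kappa,t_4)$, it equals $b$ on the first half and $-b$ on the second half. It vanishes on the rest of $[t_1,t_4)$, and it equals $\zeta\lambda(t)$ on $[t_4,T]$. The functional $\zeta$ is bounded and Lipschitz, so $\gamma_M\in\mathcal G$. When $\theta=0$, it has the stated continuity in $t$. The state on $[0,t_4]$ does not depend on $M$.

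Let $\mathcal U$ be the set of $v$ with
\[
\rho\,\E\int_0^{t_4}|v|^2dt\le J^*+2\sup w+3.
\]
All estimates below are uniform in $v\in\mathcal U$ and in $M$. Constants in $O(\cdot)$ depend only on the data and on $\varepsilon,\eta,\theta,w$. The symbol $o(1)$ refers to $\kappa\downarrow0$ with the earlier parameters fixed. Since $u_0$ is bounded on $[t_1,t_4)$,
\begin{equation}\label{mod}
\E\max_{[0,t_4]}|z|^2=O(1),\qquad\E\max_{[s,t]}|z-z(s)|^2=O(t-s)\quad(t_1\le s\le t\le t_4).
\end{equation}

Put $v^\circ=v1_{[0,t_1]}$, and let $z^\circ$ be the state under $(\gamma^\theta,v^\circ)$. Then $z^\circ=z$ on $[0,t_1]$, and $\E\max_{[t_1,T]}|z^\circ-z(t_1)|^2=O(\delta)$.

\emph{Step 2: the followers cannot bias $Y_j$ modulo one.} For every Lipschitz $1$-periodic $\varphi$ and $j=2,4$,
\begin{equation}\label{lot}
\Big\|\E[\varphi(Y_j)|\F_{t_j-\kappa}]-\int_0^1\varphi\Big\|_2=o(1).
\end{equation}
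To see this, delete the drift of $x_0$ on the window and freeze $z$ at time $t_j-\kappa$ in its diffusion coefficient. By \eqref{mod}, this changes $Y_j$ by $O(\kappa^{1/4})$ in $L^2$. What remains is conditionally Gaussian with variance
\[
\kappa^{-1/2}(\alpha^2+\sigma_*^2),\qquad\alpha=a^T(C_0x_0+\bar G_0\bar x)(t_j-\kappa).
\]
The periodization of a density differs from $1$ by at most the total variation of that density. Here this variation is at most $\kappa^{1/4}/\sigma_*$, which proves \eqref{lot}.

Apply \eqref{lot} to $g^2$ and to $g$. Using \eqref{g}, \eqref{mod} and the Lipschitz property of $w$, we get
\begin{equation}\label{S}
q\,\E S^2=\E w(x_0^\circ)+O(\sqrt\delta)+o(1),\qquad M_1\E\big[S(1+|z(t_2)|)\big]=O(\sqrt\delta)+o(1).
\end{equation}

\emph{Step 3: the punishment acts as the penalty $Mf^2$.} On $[t_4,T]$, regard $\zeta$ as a constant state. By LQ theory and Lemma \ref{lem:task}(i), the followers' optimal remaining cost is attained and equals
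\[
\E\big[\mathcal W(z(t_4))+2\zeta\phi^Tz(t_4)+\zeta^2\big],\qquad\mathcal W(z)=|z|^2_{\Pi(t_4)}+\int_{t_4}^T\tr(\Sigma^TK\Sigma)dt,
\]
for a deterministic vector $\phi$ that does not depend on $\kappa$. The variable $f$ is $\F_{t_4-\kappa}$-measurable and bounded independently of $\kappa$. By \eqref{mod} and \eqref{lot},
\[
\E[\zeta\phi^Tz(t_4)]=o(1),\qquad\E\zeta^2=M\E f^2+o(1).
\]
Define
\[
I_M(v)=\E\Big[\int_0^{t_4}\ell_t(z,v)dt+\mathcal W(z(t_4))+Mf^2\Big],\qquad i(M)=\inf_{\mathcal U}I_M .
\]
Membership in $\mathcal U$ does not restrict $v$ after $t_4$. Therefore, for small $\kappa$,
\begin{equation}\label{JI}
J(\gamma_M,v)\ge I_M(v)-1/p\quad(v\in\mathcal U),\qquad\inf J(\gamma_M,\cdot)\le i(M)+1/p.
\end{equation}

\emph{Step 4: the task costs the followers the fine.} Put $\check f=(S-\max_{[t_2,t_3]}|\check x_0|)^+$. Then $|f^2-\check f^2|\le2S\max_{[t_2,t_3]}|x_0-\check x_0|$. By linearity, $x_0-\check x_0$ belongs to the uncontrolled motion from $z(t_2)$. So the conditional mean of this maximum given $\F_{t_2}$ is at most $c(1+|z(t_2)|)$. By \eqref{S},
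\[
M\E|f^2-\check f^2|=O(\sqrt\delta)+o(1).
\]
Next, $|\ell_t(z,v)-|v|^2_\Upsilon|\le c|z|(|z|+|v|)$. Also, both $\E\mathcal W(z(t_4))$ and $\E h(z^\circ(T))$ equal $\E h(z(t_1))+O(\sqrt\delta)$. Hence
\begin{equation}\label{split}
I_M(v)=J(\gamma^\theta,v^\circ)+\E\Big[\int_{t_1}^{t_4}|v|^2_\Upsilon dt+M\check f^2\Big]+O(\sqrt\delta)+o(1).
\end{equation}

Condition on $\F_{t_2}$ and on all Brownian motions other than $W_0$. Then $S$ is a constant, and $v$ is adapted to the increments of $W_0$ after $t_2$. Since $\check x_0$ is linear in $v$, the expectation in \eqref{split} is at least $q_M\E S^2\ge q\,\E S^2$. Combine this with \eqref{S} and \eqref{fine}. For $\delta$ small, and then $\kappa$ small,
\begin{equation}\label{Ilow}
I_M(v)\ge J^*+\tfrac\rho2\|v^\circ-v^*\|^2-2\eta\qquad(v\in\mathcal U).
\end{equation}

For an upper bound, choose $\check v$ whose cost in the definition of $q_{M_1}$ is at most $(1+2\delta)q$. Let $v$ equal $v^*$ on $[0,t_1]$, equal $S\check v$ on $[t_2,t_3]$, and vanish elsewhere. Estimate \eqref{S} applies, because it involves $v$ only up to $t_2$. Since $\check v$ is independent of $S$, the expectation in \eqref{split} is at most $(1+2\delta)q\,\E S^2$. Together with $\rho\|v^*\|^2\le J^*$, this shows that $v\in\mathcal U$ for small $\delta$ and $\kappa$. Also $\|v^\circ-v^*\|=O(\sqrt\delta)$. Hence \eqref{split} and \eqref{S} give, for $\delta$ small and then $\kappa$ small,
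\begin{equation}\label{Iup}
0\le i(M)\le J^*+\eta .
\end{equation}

\emph{Step 5: the punishment is almost never needed.} By \eqref{Iup}, one of the $p$ values $M\in\{2M_0,\dots,M_1\}$ satisfies
\[
i(M)-i(M/2)\le(J^*+1)/p.
\]
Fix this $M$, and let $v\in\BR(\gamma_M,1/p)$. By \eqref{JI} and \eqref{Iup},
\[
\rho\|v\|^2\le J(\gamma_M,v)\le i(M)+2/p\le J^*+3.
\]
Thus $v\in\mathcal U$, and $I_M(v)\le i(M)+3/p$. It follows that
\[
\E\zeta^2\le2M\E f^2=4\big(I_M(v)-I_{M/2}(v)\big)\le4(J^*+4)/p.
\]
Moreover, \eqref{Ilow}, \eqref{Iup} and $1/p\le\eta$ give $\rho\|v^\circ-v^*\|^2\le12\eta$.

\emph{Step 6: the leader's cost.} On $[t_4,T]$, subtract from $(z,u_0)$ the part that is linear in the input $\zeta\lambda$. Its size in the seminorm $\bar J_0^{1/2}$ is at most $c_\delta\|\zeta\|_2$, where $c_\delta$ depends only on $\delta$ and the data. Since $\|v\|=O(1)$, the remaining state stays within $O(\sqrt\delta)$ of $z(t_1)$ on $[t_1,T]$ in $L^2$, as does $z^\circ$. The corresponding controls of the leader have norm $O(\sqrt\delta)$ on this interval. Consequently
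\begin{align*}
\bar J_0(\gamma_M,v)^{1/2}&\le\bar J_0(\gamma^\theta,v^\circ)^{1/2}+O(\sqrt\delta)+c_\delta\|\zeta\|_2\\
&\le V_\varepsilon^{1/2}+c_\varepsilon\sqrt\eta+O(\sqrt\delta)+2c_\delta\sqrt{(J^*+4)/p}.
\end{align*}
In the last line we used that the system under $\gamma^\theta$ is affine in $(\theta,v)$, so that $c_\varepsilon$ depends only on $\varepsilon$ and the data. Choose $\varepsilon$, $\eta$ and $\delta$ small in turn, and then $p$ large. The proposition follows with $\gamma=\gamma_M$ and $\eta_0=1/p$.
\end{proof}

\section{Proof of Theorem \ref{thm:leak}}

Choose $b$ with $\bar G_0\bar FD_0b\ne0$, and let $\chi$ be as in Appendix A.

\emph{Step 1: a leader with a sensor.} Append to $x_0$ the coordinates $dy=\Lambda_kx^{(N)}dt$, $y(0)=0$, with zero weights. The enlarged model satisfies (A1)--(A3), and its problem (P2) has value $V(L_k)$. The kernel of its drift coupling is $\ker L_k\subset\ker\bar G_0$. Given $\varepsilon_0>0$, Proposition \ref{prop:up} provides $\eta_0\in(0,1]$ and a Lipschitz strategy $\gamma(t,x_0,y)$ that is continuous in $t$ outside a fixed finite set.

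For $\tau,\theta\in(0,1]$ put
\[
\gamma'(t,x_0,y)=\gamma\big(t,x_0,y((\cdot-\tau)^+)\big)+\theta\chi(t)b.
\]
In the limit model, $\max_t|y(t)-y((t-\tau)^+)|\le c\tau\max_t|\bar x|$. So replacing $\gamma$ by $\gamma'$ changes $J$ and $\bar J_0$ by $O(\tau+\theta)$, uniformly on bounded sets of $v$. The $1$-optimal responses to all these strategies lie in one bounded set. Fix $\tau,\theta$ so small that $\BR(\gamma',\eta_0/2)\subset\BR(\gamma,\eta_0)$ and $\bar J_0$ changes by at most $\varepsilon_0$ on that set. By Lemma \ref{lem:N}, for all large $N$,
\begin{equation}\label{sens}
J_0(\gamma',u)\le V(L_k)+3\varepsilon_0\quad\text{for all }u\in\BR_N(\gamma',\eta_0/4).
\end{equation}

\emph{Step 2: the sensor can be computed from $x_0$.} Fix $N$ and $s>0$, and suppose that $u_0-\theta\chi b$ is continuous on $[0,s]$ outside the finite set above. We give a Borel rule, independent of $u$, that almost surely recovers $\Lambda_kx^{(N)}$ on $[0,s]$ from $(x_0,u_0)$ on $[0,s]$.

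Two operations are used. First, there is a single Borel map on path space that returns almost surely the quadratic variation of any continuous semimartingale \cite{K95}. Second, suppose that a function is known on a set that has positive measure in every interval. Then it is recovered at each point of continuity as a limit of averages over that set.

The density of $\langle x_0\rangle$ is $\sigma_0\sigma_0^T+\Sigma\Sigma^T$, where
\[
\sigma_0=\sigma+\theta\chi D_0b,\qquad\sigma=C_0x_0+\bar G_0x^{(N)}+D_0(u_0-\theta\chi b).
\]
The process $\sigma$ is continuous outside a finite set. Averaging over $\{\chi=0\}$ and over $\{\chi=1\}$ recovers $\sigma\sigma^T$ and $(\sigma+\theta D_0b)(\sigma+\theta D_0b)^T$. By \eqref{inj}, these determine $\sigma$, and hence $\Lambda_0x^{(N)}=\bar G_0x^{(N)}$.

Suppose that $\Lambda_jx^{(N)}$ has been recovered, with $j<k$. Since $\Lambda_jD=0$, its quadratic variation has the continuous density
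\[
\Xi=\frac1{N^2}\sum_{i=1}^N\varsigma_i\varsigma_i^T,\qquad\varsigma_i=\Lambda_j(Cx_i+\bar Gx^{(N)}+\bar Fx_0).
\]
This density is itself a semimartingale. The followers' states have zero covariation with $x_0$. Therefore the covariation of $\Xi$ with the $l$th coordinate of $x_0$ has density
\[
\frac1N\big(\varsigma^{(N)}\phi_l^T+\phi_l(\varsigma^{(N)})^T\big),
\]
where $\phi_l$ is the $l$th column of the known matrix $\Lambda_j\bar F(\sigma_0\sigma_0^T+\Sigma\Sigma^T)$.

That matrix is nonzero whenever $\bar G_0\bar F\sigma_0\neq0$. Such times have positive measure in every interval. Otherwise, on some interval of continuity of $\sigma$, both $\bar G_0\bar F\sigma$ and $\bar G_0\bar F(\sigma+\theta D_0b)$ would vanish, contrary to the choice of $b$. By \eqref{inj} and continuity, we recover
\[
\varsigma^{(N)}=\Lambda_j(C+\bar G)x^{(N)}+\Lambda_j\bar Fx_0 .
\]
This determines $\Lambda_{j+1}x^{(N)}$ and completes the induction.

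\emph{Step 3: removing the sensor.} Define $\gamma_N$ successively on the intervals $[j\tau,(j+1)\tau)$. On such an interval, $\gamma'$ uses $y$ only up to time $j\tau$. Compute this part of $y$ by Step 2 from the past of $x_0$ and the controls already prescribed. Use $y=0$ on paths for which the rule does not return a continuous function. Then apply $\gamma'$.

The result is a Borel nonanticipative functional of $x_0$ alone. By induction on $j$, for every $u$, a process solves \eqref{sys} under $\gamma_N$ if and only if it does so under $\gamma'$. Hence $\gamma_N\in\mathcal G_N$, and it has the same costs as $\gamma'$. Since $\varepsilon_0$ is arbitrary, \eqref{sens} gives $\limsup_NV_N^+\le V(L_k)$.

If $r(L_k)=\rank B$, then $V(L_k)=\Vt$ by Corollary \ref{cor}, and Theorem \ref{thm:same} gives the matching lower bound. If $(\bar G_0,C+\bar G)$ is observable, then $\ker L_n=\{0\}$, so $\mathcal N=\ker B$ and $r(L_n)=\rank B$. \hfill$\Box$

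\end{document}
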